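# M-Functionals in the Convex Hull: a Bregman Characterization in Dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial quantiles and their $L_p$ versions may fall outside the convex hull of the data. We determine which loss functions never behave in this way. We work in dimension $d\geq3$, with continuous losses whose sets of minimizers are convex (for instance, singletons) for distributions with at most three atoms. No invariance or differentiability is assumed. We prove that minimizers exist and stay in the convex hull if and only if the loss at each observation is, locally, an increasing function of one common Bregman divergence. If the loss has bounded sublevel sets, then this representation is global, and it already follows from requiring that minimizers for three points stay in their affine hull. We deduce that a loss with the hull property cannot return asymmetric univariate quantiles, expectiles or $L_p$-quantiles on even a single line segment. On the positive side, exponentially tilted spatial $\rho$-medians parametrize the interior of the convex hull of a compactly supported, full-dimensional distribution, under a mild differentiability condition.

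*MSC 2020 subject classifications:* Primary 62H05; secondary 62C05, 52A41.

*Keywords:* Bregman divergences, Convex hull property, Elicitability, M-estimation, Multivariate quantiles, Spatial quantiles.

## 1. Introduction

A univariate quantile minimizes an expected loss, and it lies between the smallest and the largest observation. The first property underlies quantile regression and forecast comparison (Gneiting (2011)), and much effort has gone into keeping it in $\mathbb R^d$; see Breckling and Chambers (1988), Chaudhuri (1996), Koltchinskii (1997), and Herrmann, Hofert and Mailhot (2018). Konen and Paindaveine (2022) unified several of these proposals through *spatial $\rho$-quantiles*, which minimize in $x$ the expectation of

$$
L(x,z)=\rho(\|z-x\|)\Big(1+\alpha\,\frac{\langle u,z-x\rangle}{\|z-x\|}\Big).\tag{1}
$$

Here, $z$ is the observation, $\rho$ is convex, $\alpha\in[0,1)$, and $u$ is a unit vector.

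The second property is lost in this construction. Extreme spatial quantiles are unbounded even for compactly supported distributions (Girard and Stupfler (2017)). Konen and Paindaveine (2022) showed that the choice of the loss matters: for $\rho(t)=t^p$, and under mild assumptions on the distribution, extreme quantiles are unbounded if $p\le2$ and bounded if $p>2$. A bounded set can still be much larger than the convex hull of the data, so one may hope that a better loss, possibly quite unlike (1), would remove the defect entirely. To decide this, we describe the losses that respect the convex hull.

For a continuous map $L:\mathbb R^d\times\mathbb R^d\to\mathbb R$ and a compactly supported probability measure $P$, let $T(P)$ be the set of minimizers over $\mathbb R^d$ of

$$
M_P(x):=\int_{\mathbb R^d} L(x,z)\,dP(z).
$$

Write $K_P$ for the convex hull of the support of $P$, and $\mathcal P_3$ for the probability measures supported on at most three points.

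**Definition 1.** *A* loss *is a continuous map $L:\mathbb R^d\times\mathbb R^d\to\mathbb R$ such that $T(P)$ is convex (possibly empty) for any $P\in\mathcal P_3$. It is* internal *if $\emptyset\ne T(P)\subseteq K_P$ for any $P\in\mathcal P_3$. It is* level-bounded *if $\{x:L(x,z)\le L(x_0,z)\}$ is bounded for any $x_0,z\in\mathbb R^d$.*

The convexity requirement holds whenever minimizers are unique. It also holds whenever $L(\cdot,z)$ is convex for all $z$.

Two families of internal losses are classical. The first consists of the radial losses $\rho(\|z-x\|)$, obtained with $\alpha=0$ in (1). The second consists of the Bregman (1967) divergences

$$
B_\phi(z,x):=\phi(z)-\phi(x)-\langle\nabla\phi(x),z-x\rangle,
$$

with $\phi$ strictly convex and differentiable, all of which yield the mean. Our main result states that, for $d\geq3$, every internal loss combines these two mechanisms: it has the form $\Phi_z(B_\phi(z,x))$ with $\Phi_z$ increasing. This holds locally in general, and globally for level-bounded losses. We then show that no internal loss in dimension $d\geq 3$ extends a univariate quantile other than the median, even if agreement is requested on one segment only.

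The closest earlier results fix either the functional or the type of loss. In the first group, Savage (1971) and Banerjee, Guo and Wang (2005) showed, under regularity conditions, that the losses minimized by the mean are the Bregman divergences; see Navas (2026) for related questions on barycenters of affine connections. In the second group, the loss is a norm of $z-x$. Hull properties then hold in the plane (Wendell and Hurter (1973)), but characterize inner product spaces in dimension at least three (Durier (1994), Benítez, Fernández and Soriano (2002)). For asymmetric gauges, minimizers may leave the line carrying the data (Comăneci and Plastria (2023), Remark 3.3). In the present work, both the functional and the loss are unknown, and no equivariance is available to reduce the problem. The convex function $\phi$ has to be constructed from the hull property itself.

Section 2 states the characterization. Section 3 shows that internal losses are automatically regular enough to yield estimating equations. Section 4 uses this to obtain the impossibility result for quantiles, and Section 5 describes a directional concept that does respect the convex hull. Section 6 lists open questions. All proofs are in Appendices A to D.

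## 2. Characterization

**Definition 2.** *A continuous map $L$ is* of Bregman type *if there is a strictly convex differentiable function $\phi:\mathbb R^d\to\mathbb R$ with the following property. For any $x_0\ne z$, there is a continuous, strictly increasing function $\Phi$ such that*

$$
L(x,z)=\Phi(B_\phi(z,x))\quad\text{for all $x$ in a neighborhood of $x_0$.}\tag{2}
$$

The function $\Phi$ may depend on $(x_0,z)$, whereas $\phi$ may not. We have the following result (see Appendix A for the proofs of this section).

**Theorem 2.1.** *Let $d\ge3$ and let $L$ be a loss. Then, the following are equivalent:*

*(i) $L$ is internal;*

*(ii) $\emptyset\neq T(P)\subseteq K_P$ for any compactly supported $P$;*

*(iii) $L$ is of Bregman type.*

*If $L$ is level-bounded, then they are also equivalent to each of the following:*

*(iv) for any $P\in\mathcal P_3$, $T(P)$ lies in the affine hull of the support of $P$;*

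*(v) there are a strictly convex differentiable $\phi:\mathbb R^d\to\mathbb R$ and continuous, strictly increasing functions $\Phi_z$ such that $L(x,z)=\Phi_z(B_\phi(z,x))$ for all $x,z$.*

Condition (iv) only asks that a linear constraint satisfied by the data, such as components adding up to a given total, be satisfied by the minimizer too.

The class obtained is large. If the $\Phi_z$ in (v) are convex and $L$ is continuous, then $M_P$ is strictly convex in the variable $\nabla\phi(x)$, so that $L$ is an internal loss. The local formulation in (iii) reflects the fact that level sets of $B_\phi(z,\cdot)$ may be disconnected. This happens for $\phi(x)=\sum_j(1+x_j^2)^{1/2}$ and $z=0$, at levels in $(d-1,d)$.

Theorem 2.1 rests on a result that involves neither expectations nor convexity of $T(P)$.

**Theorem 2.2.** *Let $d\geq3$ and let $L:\mathbb R^d\times\mathbb R^d\to\mathbb R$ be continuous. Then, $L$ is of Bregman type if and only if the following holds:*

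*(E) if $x\in\operatorname{conv}\{z_1,z_2,z_3\}$ and $x'\ne x$, then $L(x,z_i)<L(x',z_i)$ for some $i$.*

The $z_i$ need not be distinct. If $L(\cdot,z)$ describes the preferences of an individual with ideal point $z$, then (E) says that each point of a triangle is strictly Pareto optimal for the individuals at its vertices.

For losses that depend on $z-x$ only, we recover the case $\alpha=0$ of (1), up to a change of coordinates.

**Corollary 2.1.** *Let $d\geq3$. A loss $L(x,z)=H(z-x)$, with $H(0)=0$, is internal if and only if $H(v)=\rho(\langle v,Av\rangle^{1/2})$, where $A$ is symmetric positive definite and $\rho:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at zero.*

Neither the dimension nor the number of atoms can be lowered in Theorem 2.1. Consider $L(x,z)=\sum_j(z_j-x_j)^4$. The proof of Corollary 2.1 shows that it is not of Bregman type for any $d\geq2$. Yet, for two atoms, its minimizer lies on the segment joining them. For $d=2$, it is even internal: since $av_1+bv_2>0$ implies $a^3v_1^3+b^3v_2^3>0$, the gradient of $M_P$ cannot vanish outside $K_P$.

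## 3. Differentiability and estimating equations

A continuous increasing function may be singular, so that (2) does not by itself provide first-order conditions. The convexity requirement in Definition 1 rules this out.

**Theorem 3.1.** *Let $d\geq3$, let $L$ be an internal loss, and fix $\phi$ as in Definition 2.*

*(i) For any $x\neq z$, the function $\Phi$ representing $L(\cdot,z)$ near $x$ has left- and right-derivatives $w_-(x,z)$ and $w_+(x,z)$ at $B_\phi(z,x)$, and $0<w_-(x,z)\le w_+(x,z)<\infty$.*

*(ii) Let $P=p_0\delta_{z_0}+p_1\delta_{z_1}$, with $z_0\ne z_1$ and $p_0,p_1>0$. A point $x$ of the open segment $(z_0,z_1)$ belongs to $T(P)$ if and only if*

$$
\frac{\|x-z_0\|\,w_-(x,z_0)}{\|x-z_1\|\,w_+(x,z_1)}\le\frac{p_1}{p_0}\le\frac{\|x-z_0\|\,w_+(x,z_0)}{\|x-z_1\|\,w_-(x,z_1)}.\tag{3}
$$

*(iii) If $P=\sum_{i=1}^np_i\delta_{z_i}$ and $x\in T(P)\setminus\{z_1,\ldots,z_n\}$, then $\sum_ip_iw_i(z_i-x)=0$ for some $w_i\in[w_-(x,z_i),w_+(x,z_i)]$.*

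Internal M-functionals are thus reweighted means. By construction, the weights $w_\pm(\cdot,z)$ are locally constant on the level sets of $B_\phi(z,\cdot)$. Small level sets are connected and surround $z$. An observation therefore receives the same weight from two nearby locations on opposite sides of it, provided that they are at the same divergence. As the next section shows, this is incompatible with the asymmetric weighting that defines quantiles.

## 4. Quantiles on a line

For $\alpha\in(-1,1)$, a *$\rho$-quantile of order $\alpha$* of a bounded real random variable $S$ is a minimizer of

$$
t\mapsto \mathrm E\big[\rho(|S-t|)\{1+\alpha\operatorname{sign}(S-t)\}\big].
$$

For $\rho(t)=t$ and $\rho(t)=t^2$, these are the usual quantiles and expectiles of level $(1+\alpha)/2$.

**Theorem 4.1.** *Let $d\geq3$ and let $L$ be an internal loss. Let $\rho:[0,\infty)\to[0,\infty)$ be convex, with $\rho(0)=0$. Assume that $\rho$ is differentiable on some interval $(0,t_0)$ and that, for some $p\ge1$, $\rho'(t)/t^{p-1}$ has a positive finite limit as $t\to0$.*

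*Fix $\alpha\in(-1,1)$, $a\in\mathbb R^d$, a unit vector $u$, and a nonempty open interval $I$. Assume that any random variable $S$ taking two values, both in $I$, has a $\rho$-quantile $t$ of order $\alpha$ such that $a+tu\in T(P)$, where $P$ is the distribution of $a+Su$. Then, $\alpha=0$.*

The assumption on $\rho$ covers the power, exponential and Huber functions considered in Konen and Paindaveine (2022).

To see what the result implies, take a level-bounded loss in dimension $d\geq3$ that returns, say, the $95\%$ quantile for data on one given segment. By Theorems 2.1 and 4.1, some distribution with at most three atoms has a minimizer outside the *affine* hull of these atoms. Giving up convexity of the loss in $x$, smoothness, or equivariance does not help. An extension of quantiles that stays in the convex hull must leave the framework of Definition 1, for instance by using estimating equations in the spirit of Breckling, Kokic and Lübke (2001).

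The restriction of an internal loss to a three-dimensional affine subspace is again an internal loss. Hence, Theorem 4.1 also holds in infinite-dimensional Hilbert spaces, where M-quantiles were studied by Konen and Paindaveine (2025).

## 5. Tilted $\rho$-medians

Theorem 2.1 allows $\Phi_z$ to depend on $z$. A direction can therefore be favoured by weighting the observations themselves rather than the residuals. Exponential weights do so while preserving translation-equivariance.

**Proposition 5.1.** *Let $d\geq2$. Let $\rho:[0,\infty)\to[0,\infty)$ be convex, differentiable on $(0,\infty)$, and vanish exactly at zero. Let $P$ be compactly supported and not concentrated on a hyperplane. If $\rho'(0+)>0$, assume further that $P$ is non-atomic. Then,*

$$
Q(k):=\operatorname*{argmin}_{x\in\mathbb R^d}\int e^{\langle k,z\rangle}\rho(\|z-x\|)\,dP(z)
$$

*defines a homeomorphism from $\mathbb R^d$ onto the interior of $K_P$.*

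For $\rho(t)=t^2$, this is the classical mean parametrization of an exponential family (Barndorff-Nielsen (1978)). The result may be compared with Theorem 6.2 of Konen and Paindaveine (2022), where the quantile map is a homeomorphism onto the whole of $\mathbb R^d$. The price paid here is that the index $k$ depends on the measurement scale.

## 6. Perspectives for future research

Three questions remain open. First, Theorem 2.1 fails in the plane. We have no description of the planar internal losses, and we do not know whether Theorem 4.1 holds for $d=2$. Second, our proof sends observations to infinity, so it does not apply when data are confined to a bounded convex set such as the probability simplex. Third, convexity of $T(P)$ enters Theorem 2.1 only through the derivation of (E), and it would be of interest to know what remains of the result without it.

## Appendix A. Proofs for Section 2

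We start with three standard facts. Let $\phi$ be strictly convex and differentiable on $\mathbb R^d$.

First, $y:=\nabla\phi$ is a homeomorphism onto an open convex set $Y$. On $Y$, the conjugate $\phi^*$ is strictly convex, with gradient $\xi:=y^{-1}$ (Rockafellar (1970), Theorem 26.5). In the *dual coordinates* $\eta=y(x)$, the divergence is thus the strictly convex $C^1$ function

$$
G_z(\eta):=B_\phi(z,\xi(\eta))=\phi(z)+\phi^*(\eta)-\langle\eta,z\rangle,\qquad\nabla G_z(\eta)=\xi(\eta)-z.\tag{A.1}
$$

Second, on a line $x_t=a+tu$, let $\nu$ be the Stieltjes measure of the derivative of $t\mapsto\phi(x_t)$. It is non-atomic, it charges every open interval, and

$$
B_\phi(x_s,x_t)=\int_{[\min(s,t),\max(s,t)]}|\tau-s|\,d\nu(\tau).\tag{A.2}
$$

In particular, $B_\phi(z,\cdot)$ increases strictly along the rays from $z$.

Third, let $f$ be continuous and strictly increasing along the rays from $z$. If $x_0\neq z$ and $\{f\le f(x_0)\}$ is bounded, then the compact set $\{f=f(x_0)\}$ meets each ray exactly once. It is therefore homeomorphic to a sphere, hence connected for $d\geq2$.

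### A.1. Sufficiency

The following lemma adapts the usual argument for Bregman projections.

**Lemma A.1.** *Let $L$ be of Bregman type. For $x\neq x'$,*

$$
\langle y(x')-y(x),x-z\rangle\geq0\ \Longrightarrow\ L(x,z)<L(x',z).\tag{A.3}
$$

*Moreover, (E) and Theorem 2.1(ii) hold.*

*Proof.* Under the condition in (A.3), the strictly convex map $t\mapsto G_z((1-t)y(x)+ty(x'))$ has a nonnegative derivative at zero. It is thus strictly increasing on $[0,1]$ and positive on $(0,1]$. By (2) and continuity, $L(\xi(\cdot),z)$ increases strictly along the same segment, which proves (A.3).

If $x\in\operatorname{conv}\{z_1,z_2,z_3\}$, then some $z_i$ meets the condition in (A.3). This yields (E).

Finally, let $x'\notin K_P$ and let $x$ minimize $\phi-\langle y(x'),\cdot\rangle$ over $K_P$. The first-order condition at $x$ is the condition in (A.3), for all $z\in K_P$. Thus, $M_P(x)<M_P(x')$. Since $M_P$ attains its minimum over $K_P$, we obtain $\emptyset\ne T(P)\subseteq K_P$. ∎

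### A.2. From minimizers to Condition (E)

**Lemma A.2.** *Let $L$ be a loss that is internal, or that is level-bounded and satisfies Theorem 2.1(iv). Then, (a) if $Z$ has at most three points and $x\in\operatorname{conv}Z$, there is a probability measure $P$ on $Z$ with $x\in T(P)$; (b) Condition (E) holds.*

*Proof.* (a) We may assume that $Z=\{z_i\}$ is affinely independent, with barycentric coordinates $\lambda_i(\cdot)$. The sets $T(P)$, for $P$ on $Z$, are nonempty and lie in a fixed compact convex set $D\subset\operatorname{aff}Z$. This is clear if $L$ is internal. In the other case, it holds because $M_P(t)\le M_P(0)$ forces $L(t,z_i)\le L(0,z_i)$ for some $i$.

Identify $P$ with its weight vector $p$ in the simplex $\Delta$. Under either assumption, $t\in T(p)$ and $p_i=0$ imply $\lambda_i(t)=0$. The correspondence

$$
(p,t)\mapsto\Big(\operatorname*{argmax}_{q\in\Delta}\sum_iq_i\{\lambda_i(x)-\lambda_i(t)\}\Big)\times T(p)
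$$

on $\Delta\times D$ has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $(p,t)$.

The numbers $\lambda_i(x)-\lambda_i(t)$ sum to zero. If $t\neq x$, one of them, with index $j$ say, is negative and therefore not maximal. Then $p_j=0$, so that $\lambda_j(t)=0$ and $\lambda_j(x)<0$, a contradiction. Hence, $x=t\in T(p)$.

(b) Suppose that $x'\ne x$, that $x\in\operatorname{conv}Z$ with $|Z|\le3$, and that $L(x',z)\le L(x,z)$ on $Z$. Taking $Z$ minimal, $x$ is in the relative interior of the simplex $\operatorname{conv}Z$. With $P$ as in (a), we get $x'\in T(P)\subseteq\operatorname{aff}Z$.

The ray from $x'$ through $x$ leaves the simplex, beyond $x$, through a proper face $\operatorname{conv}Z'$. Thus, $x\in\operatorname{conv}(Z'\cup\{x'\})$, and (a) gives $P'$ on $Z'\cup\{x'\}$ with $x\in T(P')$. As $x\notin\operatorname{aff}Z'$, the measure $P'$ charges $x'$. But $T(\delta_{x'})=\{x'\}$ gives $L(x',x')<L(x,x')$. Therefore, $M_{P'}(x')<M_{P'}(x)$, a contradiction. ∎

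### A.3. Construction of the dual coordinates

In this subsection, $L$ is continuous and satisfies (E). We first attach a direction to each pair of locations.

**Lemma A.3.** *Let $d\geq2$. For $x\ne x'$, there is a unique unit vector $n=n(x,x')$ such that, for all $z$,*

$$
\begin{aligned}
\langle n,z-x\rangle<0\ &\Longrightarrow\ L(x,z)<L(x',z),\\
\langle n,z-x'\rangle>0\ &\Longrightarrow\ L(x',z)<L(x,z).
\end{aligned}\tag{A.4}
$$

*The map $n$ is continuous, $n(x',x)=-n(x,x')$, and $\langle n(x,x'),x'-x\rangle>0$.*

*Proof.* Put $h=x'-x$, $A=\{z:L(x',z)\le L(x,z)\}$ and $A'=\{z:L(x,z)\le L(x',z)\}$. By (E), $L(x',x')<L(x,x')$, so that $A$ is a neighborhood of $x'$.

Let $\Pi$ be a plane containing $x$ and $x'$. By (E) and Carathéodory's theorem, $x\notin\operatorname{conv}(A\cap\Pi)$ and $x'\notin\operatorname{conv}(A'\cap\Pi)$. Hence, there are unit vectors $m,m'$ parallel to $\Pi$ with $\langle m,z-x\rangle\geq0$ on $A\cap\Pi$ and $\langle m',z-x'\rangle\geq0$ on $A'\cap\Pi$. These two half-planes cover $\Pi$, so $m'=-m$. Since $A$ is a neighborhood of $x'$, we also have $\langle m,h\rangle>0$.

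Set $\ell(v)=\langle m,v\rangle/\langle m,h\rangle$ for $v$ parallel to $\Pi$. Letting $\Pi$ vary defines a function $\ell$ on $\mathbb R^d$ such that $\ell(sv+th)=s\ell(v)+t$ for all real $s,t$, and

$$
\ell(z-x)<0\Rightarrow z\notin A,\qquad\ell(z-x)>1\Rightarrow z\notin A'.
$$

We claim that $\ell$ is linear. Suppose that $v_1+v_2+v_3=0$ and $\sum_i\ell(v_i)>0$. Adding to the $v_i$ multiples of $h$ that sum to zero, we may assume that each $\ell(v_i)$ is positive. For large $s$, the three points $x+sv_i$ then belong to $A$ and have barycenter $x$, contradicting (E). As $\ell$ is odd, $\sum_i\ell(v_i)<0$ is impossible too. Thus $\ell$ is linear, and its normalized gradient $n$ satisfies (A.4) and $\langle n,h\rangle>0$.

Now let $n^*$ be a unit vector such that $L(x,z)\le L(x',z)$ whenever $\langle n^*,z-x\rangle<0$. This open halfspace is contained in $\{z:\langle n,z-x'\rangle\le0\}$, so $n^*=n$. This proves uniqueness, hence antisymmetry. It also proves continuity, because any limit point of $n(x_j,x_j')$, with $(x_j,x_j')\to(x,x')$, has the property required of $n^*$. ∎

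We record two consequences.

**(F1)** *For distinct $x_1,x_2,x_3$, the origin is a convex combination of $n(x_1,x_2)$, $n(x_2,x_3)$ and $n(x_3,x_1)$.* Otherwise, some $e$ has a positive inner product with all three. For $z=se$ with $s$ large, (A.4) would give $L(x_1,z)>L(x_2,z)>L(x_3,z)>L(x_1,z)$.

**(F2)** *For any $x$ and $\varepsilon>0$, the map $u\mapsto n(x,x+\varepsilon u)$ sends the unit sphere onto itself.* Indeed, it never sends $u$ to $-u$, so it is homotopic to the identity.

From now on, $d\ge3$. The next lemma excludes degenerate triangles.

**Lemma A.4.** *If $x_1,x_2,a$ are distinct and $n(x_1,a)=n(x_2,a)=e$, then $n(x_1,x_2)=\pm e$.*

*Proof.* Let $F=\{x\ne a:n(x,a)=e\}$. We use the following observation.

$(*)$ Let $x\neq a$ satisfy $n(x,a)\ne-e$. If $n(x,b_1)$, $n(x,b_2)$ and $e$ are linearly independent for some $b_1,b_2\in F\setminus\{x\}$, then $x$ is an interior point of $F$.

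Indeed, (F1) places $n(x,a)$ in both planes $\operatorname{span}\{n(x,b_i),e\}$, so that $n(x,a)=e$. Moreover, the assumptions in $(*)$ are open in $x$.

Suppose that $n(x_1,x_2)\neq\pm e$. Choose a unit vector $q$ orthogonal to $e$ and $n(x_1,x_2)$. By (F2), there are points $x$ arbitrarily close to $x_1$ with $n(x,x_1)=q$. By continuity, $(*)$ applies to them with $b_i=x_i$. Thus, the interior of $F$ is nonempty. Let $O$ be one of its connected components. Since $O$ is open and contained in the halfspace $\{x:\langle e,a-x\rangle>0\}$, its boundary is infinite.

Fix $b\in\partial O\setminus\{a\}$. Then $b$ belongs to $F$ but not to its interior. By $(*)$, the vectors $n(x,b)$, $x\in O$, lie in a subspace $V$ of dimension at most two. Given $x\in O$, (F2) provides $x''\in O$ with $n(x,x'')\notin V$, and then $n(\tilde x,x'')\notin V$ for all $\tilde x$ near $x$. In (F1) for the triple $(\tilde x,x'',b)$, the coefficient of $n(\tilde x,x'')$ must vanish, which gives $n(\tilde x,b)=n(x'',b)$. So $n(\cdot,b)$ is locally constant on $O$, hence equal on $O$ to a unit vector $m(b)$.

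For distinct $b,b'\in\partial O\setminus\{a\}$, continuity now yields $m(b)=n(b',b)=-m(b')$. This cannot hold for all pairs among three points. ∎

If a coefficient in (F1) vanishes, the other two vectors are opposite, and Lemma A.4 shows that all three are parallel. If no coefficient vanishes and two of the vectors are parallel, so is the third. Consequently:

**(F3)** *The three vectors in (F1) are either all parallel or pairwise linearly independent. In the latter case, their linear relation is unique up to a factor, and its three coefficients are nonzero and of the same sign.*

The next step is a Desargues-type consistency argument, similar to those in Aurenhammer (1987) and Gilboa and Schmeidler (2003).

**Lemma A.5.** *There is a homeomorphism $y$ from $\mathbb R^d$ onto an open convex set $Y\subseteq\mathbb R^d$ such that $y(x')-y(x)$ is a positive multiple of $n(x,x')$ for all $x\ne x'$.*

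*Proof.* Write $N(x)=n(0,x)$. Call two nonzero points $x,x'$ *transversal* if $N(x)$ and $N(x')$ are linearly independent. By (F2), there is always a point transversal to finitely many given ones.

For transversal $x,x'$, (F3) gives a unique $r(x,x')>0$ such that $n(x,x')$ is a positive multiple of $r(x,x')N(x')-N(x)$. Clearly, $r(x',x)=1/r(x,x')$. We claim that

$$
r(x_1,x_2)\,r(x_2,x_3)\,r(x_3,x_1)=1\tag{A.5}
$$

for pairwise transversal points. Use the shorthand $N_i$ and $r_{ij}$. If $N_1,N_2,N_3$ are independent, then (A.5) expresses the linear dependence of $r_{12}N_2-N_1$, $r_{23}N_3-N_2$ and $r_{31}N_1-N_3$, which holds by (F1). Otherwise, choose $x_4$ with $N_4$ outside their span. The first case gives $r_{ij}=r_{i4}r_{4j}$, and (A.5) follows.

Fix $a\neq0$. For $x\neq 0$, set $\lambda(x)=r(a,b)r(b,x)$, where $b$ is transversal to $a$ and $x$. This does not depend on $b$: by (A.5), two choices give the same value as any third choice transversal to both. Also, $\lambda(x')/\lambda(x)=r(x,x')$ for transversal $x,x'$.

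Define $y(0)=0$ and $y(x)=\lambda(x)N(x)$. The required proportionality holds if one of the two points is the origin, or if they are transversal. In the remaining case, (F3) shows that $y(x')-y(x)=c\,n(x,x')$ for some real $c$. Pick $b$ transversal to $x$ and $x'$, so that $n(x,b)$ is not parallel to $n(x,x')$. Applying (F3) to the relation

$$
\{y(x')-y(x)\}+\{y(b)-y(x')\}+\{y(x)-y(b)\}=0
$$

gives $c>0$.

Given $x_0$, choose $b_1,b_2$ with $n(x_0,b_1)$ and $n(x_0,b_2)$ independent. For $x$ near $x_0$, $y(x)$ is the intersection point of the nonparallel lines $y(b_i)+\mathbb R\,n(x,b_i)$. Hence $y$ is continuous. It is injective, so by invariance of domain it is a homeomorphism onto an open set $Y$.

Finally, $\langle y(x')-y(x),x'-x\rangle>0$ for $x\ne x'$. A continuous monotone map on $\mathbb R^d$ is maximal monotone, so its range lies between a convex set and the closure of that set (Rockafellar and Wets (1998), Example 12.7 and Theorem 12.41). Being open, $Y$ is convex. ∎

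### A.4. Proofs of the main statements

*Proof of Theorem 2.2.* In view of Lemma A.1, we only need to show that (E) implies the Bregman representation. Take $y$ from Lemma A.5, and write $\xi=y^{-1}$ and $F_z(\eta)=L(\xi(\eta),z)$. By (A.4),

$$
\langle\eta'-\eta,\xi(\eta)-z\rangle>0\ \Longrightarrow\ F_z(\eta)<F_z(\eta').
$$

Consequently, for any continuous path $\gamma:[0,1]\to Y$ with right-derivative $\dot\gamma$,

$$
\langle\dot\gamma(t),\xi(\gamma(t))-z\rangle>0\ \text{ for all }t<1\quad\Longrightarrow\quad F_z(\gamma(0))<F_z(\gamma(1)),\tag{A.6}
$$

because $F_z\circ\gamma$ cannot attain its maximum at any $t<1$.

*Step 1: $\xi$ is a gradient.* We show that otherwise a remote observation would have cyclic preferences, an idea familiar from demand theory (Hurwicz and Richter (1979)).

Let $\gamma$ be a piecewise affine parametrization of the boundary of a triangle in $Y$. Suppose that $c:=\int_0^1\langle\xi(\gamma),\dot\gamma\rangle\,dt$ is nonzero. Reversing the orientation if needed, $c>0$. Since $d\geq3$, there is a unit vector $e$ orthogonal to the triangle. Define

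$$
h(t)=\int_0^t\{\langle\xi(\gamma),\dot\gamma\rangle-c\}\,ds,\qquad\gamma_\varepsilon=\gamma+\varepsilon he,\qquad z_\varepsilon=e/\varepsilon.
$$

As $h(0)=h(1)=0$, the path $\gamma_\varepsilon$ is closed, and it lies in $Y$ for small $\varepsilon>0$. Moreover,

$$
\langle\dot\gamma_\varepsilon,\xi(\gamma_\varepsilon)-z_\varepsilon\rangle=c+\langle\dot\gamma,\xi(\gamma_\varepsilon)-\xi(\gamma)\rangle+\varepsilon\dot h\,\langle e,\xi(\gamma_\varepsilon)\rangle,
$$

which converges to $c$ uniformly in $t$. This contradicts (A.6). The integral of $\xi$ around every triangle therefore vanishes. Since $Y$ is convex, $\xi=\nabla\chi$ for some $C^1$ function $\chi$ on $Y$.

*Step 2: construction of $\phi$.* The function $\chi$ is convex because $\xi$ is monotone. Let

$$
\phi(x)=\sup_{\eta\in Y}\{\langle x,\eta\rangle-\chi(\eta)\}.
$$

The supremum is attained at $y(x)$, so $\phi$ is finite and convex, with subgradient $y(x)$ at $x$. Since $y$ is continuous and strictly monotone, $\phi$ is differentiable and strictly convex, with $\nabla\phi=y$. Thus, (A.1) applies.

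*Step 3: the representation.* Let $x_0\ne z$. Since $\nabla G_z(y(x_0))\neq0$, there are $C^1$ coordinates $(v,r)$ around $y(x_0)$, ranging over a box, with $r=G_z$. If $r<r'$, the path that is straight in these coordinates and joins $(v,r)$ to $(v',r')$ satisfies the condition in (A.6). Hence $F_z(v,r)<F_z(v',r')$. By continuity, $F_z$ does not depend on $v$, and it is strictly increasing in $r$. This is (2). ∎

*Proof of Theorem 2.1.* Lemma A.2 and Theorem 2.2 show that (i) implies (iii). Lemma A.1 shows that (iii) implies (ii), which implies (i).

Let $L$ be level-bounded. Clearly, (i) implies (iv) and (v) implies (iii). Lemma A.2 and Theorem 2.2 show that (iv) implies (iii).

Finally, assume (iii) and fix $z$. Then $L(\cdot,z)$ increases strictly along the rays from $z$. Each of its nonempty level sets other than $\{z\}$ is therefore connected and meets every ray. By (2), $B_\phi(z,\cdot)$ is locally constant, hence constant, on such a set. On any fixed ray, $L(\cdot,z)$ takes all its values, and both functions are continuous and strictly increasing. This gives (v). ∎

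*Proof of Corollary 2.1.* Sufficiency follows from Lemma A.1. Conversely, let $H(z-x)$ be of Bregman type, with $d\geq2$. Subtracting a linear function from $\phi$, assume that $y(0)=0$.

By (A.3) and the uniqueness in Lemma A.3, $n(x,x')$ is the direction of $y(x')-y(x)$, and it depends on $x'-x$ only. Hence, $y(x+b)-y(x)-y(b)$ is a multiple of both $y(x)$ and $y(b)$ when $x,b\neq0$. It thus vanishes when these two vectors are independent, which holds for a dense set of pairs $(x,b)$. So $y$ is additive and continuous, that is, $y(x)=Ax$. The matrix $A$ is symmetric positive definite because $y=\nabla\phi$.

The positive level sets of $B_\phi(z,\cdot)$ are then ellipsoids, which are connected. Therefore, $H(v)=\rho(\langle v,Av\rangle^{1/2})$, with $\rho$ continuous and strictly increasing.

If $L$ is an internal loss, then $T(\frac12\delta_v+\frac12\delta_{-v})$ is nonempty, convex and symmetric, so it contains the origin. This gives $2\rho(s)\le\rho(s-t)+\rho(s+t)$ for $0\le t\le s$, so that $\rho$ is convex. ∎

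## Appendix B. Proof of Theorem 3.1

(i) Fix $x_0\ne z_0$. Choose $z_1,z_2$ such that $x_0$ is in the relative interior of a nondegenerate triangle with vertices $z_0,z_1,z_2$. We work in the plane of this triangle, with the dual coordinates of the restriction of $\phi$. By (A.1), the functions $b_i=B_\phi(z_i,\cdot)$ are $C^1$ in these coordinates, with gradients $x-z_i$. Inside the triangle, these gradients are pairwise independent and have a vanishing combination with positive coefficients.

Choose a neighborhood $U$ of $x_0$ in the open triangle on which $L(\cdot,z_i)=\Phi_i\circ b_i$ for $i=0,1,2$. Take $x\in U$ and put $r_i=b_i(x)$. On the curve $\{b_2=r_2\}$ near $x$, we have $b_1=\kappa(b_0)$, where $\kappa$ is $C^1$ and $\kappa'<0$. Define a strictly decreasing function $\theta$, on an open interval, by

$$
\Phi_0=\theta\circ\Phi_1\circ\kappa\quad\text{near }r_0.\tag{B.1}
$$

By Lemma A.2(a), each point of the curve minimizes $M_P$ for some weights on $z_0,z_1,z_2$, and these are all positive since $L$ is internal. As $L(\cdot,z_2)$ is constant on the curve, $\theta$ has a supporting line from below at each point. It is therefore convex, with $-\infty<\theta'_-\le\theta'_+<0$.

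Now let $x$ move on the curve $\{b_0=b_0(x_0)\}$. Then $r_0$ is fixed, while $r_1$ covers an open interval $J$. By Lebesgue's theorem, we can choose $x$ such that $\Phi_1$ has a finite derivative at $r_1\in J$. By (B.1), $\Phi_0$ has at $r_0$ the left-derivative $s|\theta'_+|$ and the right-derivative $s|\theta'_-|$, where $s=\Phi_1'(r_1)|\kappa'(r_0)|$.

It remains to exclude $s=0$. In that case, $\Phi_0'(r_0)=0$. Rewriting (B.1), for each $x$ on the curve, as $\Phi_1=\theta^{-1}\circ\Phi_0\circ\kappa^{-1}$ would give $\Phi_1'=0$ everywhere on $J$. This is impossible, since $\Phi_1$ is strictly increasing.

(ii) Put $x_t=(1-t)z_0+tz_1$ and $f_i(t)=L(x_t,z_i)$. Then $f_0$ is strictly increasing and $f_1$ is strictly decreasing on $[0,1]$. Write $f_0=\theta\circ f_1$. As above, Lemma A.2(a) shows that $\theta$ is convex.

Since $T(P)$ is a nonempty subset of the segment, $x=x_t$ belongs to $T(P)$ if and only if $-\theta'_+\le p_1/p_0\le-\theta'_-$ at $f_1(t)$. By (A.2), the ratio of the increments of $B_\phi(z_0,x_\tau)$ and $B_\phi(z_1,x_\tau)$ converges to $-t/(1-t)$ as $\tau\to t$. Hence,

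$$
-\theta'_\pm(f_1(t))=\frac{t\,w_\mp(x,z_0)}{(1-t)\,w_\pm(x,z_1)},
$$

which gives (3).

(iii) By (i) and (A.1), the directional derivative of $M_P\circ\xi$ at $y(x)$ is the support function of the compact convex set $\{\sum_ip_iw_i(x-z_i):w_-(x,z_i)\le w_i\le w_+(x,z_i)\}$. At a minimizer, this derivative is nonnegative in all directions, so the set contains the origin. ∎

## Appendix C. Proof of Theorem 4.1

Identify $a+tu$ with $t$, and write $k(t)=\rho'(t)/t$, which is positive and continuous on $(0,t_0)$. Shrinking $I$, assume that its length is less than $t_0$ and that

$$
B_\phi(z,x)<\min_{\|v\|=1}B_\phi(z,z+v)\qquad\text{for all }x,z\in I.
$$

For distinct $x,z\in I$, the level set of $B_\phi(z,\cdot)$ through $x$ is then a connected subset of $\mathbb R^d$. Hence, $w_+(\cdot,z)$ is constant on it.

*Step 1: identification of the weights.* Fix $z_0<x<z_1$ in $I$. Let $P_s$ be the distribution on $\{z_0,z_1\}$ with $p_1/p_0=s$, and put

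$$
s_*=\frac{(1-\alpha)\rho'(x-z_0)}{(1+\alpha)\rho'(z_1-x)}.
$$

Suppose that $x\in T(P_s)$ for some $s>s_*$, and take $s'\in(s_*,s)$. The univariate objective function for $P_{s'}$ is convex and has a negative derivative at $x$. All its minimizers thus exceed $x$, so by assumption $T(P_{s'})$ contains some $x'\in(x,z_1]$. Adding the optimality inequalities for $x$ and $x'$ gives

$$
(s-s')\{L(x,z_1)-L(x',z_1)\}\le0,
$$

although both factors are positive. The case $s<s_*$ is excluded in the same way.

The interval in (3) is therefore $\{s_*\}$. This forces $w_-=w_+=:w$ at $(x,z_0)$ and $(x,z_1)$, and

$$
\frac{w(x,z_0)}{(1-\alpha)k(x-z_0)}=\frac{w(x,z_1)}{(1+\alpha)k(z_1-x)}.
$$

The common value depends on neither $z_0$ nor $z_1$. Denote it by $c(x)>0$.

*Step 2: comparison of both sides of an observation.* Let $\nu$ be as in (A.2). For $x<x+h$ in $I$, write the barycenter of $\nu$ restricted to $[x,x+h]$ as $z=x+\vartheta h$. Here, $\vartheta=\vartheta(x,h)\in(0,1)$ is continuous in $(x,h)$. By (A.2), $B_\phi(z,x)=B_\phi(z,x+h)$. Hence $w(x,z)=w(x+h,z)$, that is,

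$$
(1+\alpha)\,c(x)\,k(\vartheta h)=(1-\alpha)\,c(x+h)\,k((1-\vartheta)h).\tag{C.1}
$$

Fixing $x$ and varying $h$ shows that $c$ is continuous on $I$. Take a compact interval $J=[j_0,j_1]\subset I$, with $j_0<j_1$. Since $k(t)/t^{p-2}$ has a positive finite limit at zero, (C.1) yields

$$
\Big(\frac{\vartheta(x,h)}{1-\vartheta(x,h)}\Big)^{p-2}\to\frac{1-\alpha}{1+\alpha}\quad\text{as }h\to0,\text{ uniformly in }x\in J.\tag{C.2}
$$

*Step 3: averaging.* The measure $\nu$ may be singular, so $\vartheta(x,h)$ need not converge to $1/2$ for a given $x$. It does so on average. By Fubini's theorem,

$$
\int_J\Big(\vartheta(x,h)-\frac12\Big)\nu([x,x+h])\,dx=\frac1h\int\!\!\int_{J\cap[t-h,t]}\Big(t-x-\frac h2\Big)dx\,d\nu(t).
$$

The inner integral is bounded by $h^2$, and it vanishes unless $t\in[j_0,j_0+h]\cup[j_1,j_1+h]$. As $\nu$ is non-atomic, the right-hand side is $o(h)$. On the other hand,

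$$
\int_J\nu([x,x+h])\,dx\geq h\,\nu([j_0+h,j_1]),
$$

and $\nu([j_0+h,j_1])\to\nu(J)>0$. By the mean value theorem for integrals, there are points $x_h\in J$ with $\vartheta(x_h,h)\to1/2$. Along these points, (C.2) gives $(1-\alpha)/(1+\alpha)=1$, so $\alpha=0$. ∎

## Appendix D. Proof of Proposition 5.1

The objective function is coercive and differentiable. It is strictly convex because $\rho$ is convex and strictly increasing and $P$ is not concentrated on a line. Thus, $Q(k)$ is the unique solution $x$ of

$$
\int_{z\ne x}e^{\langle k,z-x\rangle}\,\frac{\rho'(\|z-x\|)}{\|z-x\|}\,(z-x)\,dP(z)=0.\tag{D.1}
$$

If $x$ is not interior to $K_P$, there is a unit vector $v$ such that $\langle v,z-x\rangle\geq0$ on $K_P$. The inequality is strict with positive $P$-probability, so (D.1) fails.

Now let $x$ be interior to $K_P$. Then (D.1) states that $k$ is a critical point of

$$
g(k)=\int_{z\neq x}\big(e^{\langle k,z-x\rangle}-1\big)\frac{\rho'(\|z-x\|)}{\|z-x\|}\,dP(z).
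$$

This function is finite, differentiable and strictly convex. Every open halfspace whose boundary contains $x$ has positive probability. Along any ray from the origin, the positive part of the integral therefore grows exponentially, whereas its negative part grows at most linearly. Hence $g$ is coercive and has exactly one critical point.

So $Q$ is a bijection from $\mathbb R^d$ onto the interior of $K_P$. It is bounded and has a closed graph, hence is continuous. Invariance of domain shows that it is a homeomorphism. ∎
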